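\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\hypersetup{urlcolor=blue, citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}{\widetilde{w}}

\title[Drift estimation from four noisy Fourier modes]{Non-parametric drift estimation for the two-dimensional stochastic Navier--Stokes equations from four noisy Fourier modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of an unknown steady drift (forcing) function in the stochastic Navier--Stokes equations on the two-dimensional torus, when only a fixed finite set of Fourier modes is observed in white noise of known strength. Suppose that the model error is spatially homogeneous, has a known trace-class covariance and excites every mode. We prove that the law of the observations determines the drift, the viscosity and the (sub-Gaussian) initial distribution if and only if the observed wave vectors generate $\Z^2$. Four real modes thus suffice, at every viscosity and for every square-integrable drift in the vorticity equation. Suppose in addition that the viscosity is known, the flow starts at rest, the model error has a spectrum of order $|k|^{-2\sigma}$ with $\sigma\ge2$, and the drift has Sobolev regularity $0<\beta<2\sigma-3$. For suitable Gaussian priors conditioned on a Sobolev ball, the posterior based on one record of length $t$ then contracts at the rate $(\log\log t/\log t)^{\beta/2}$. No estimator converges faster than $(\log t)^{-\max\{\beta,\sigma-2\}}$ uniformly over such a ball.
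\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the estimation of an unknown time-independent drift function $f^\ast$ in the stochastic Navier--Stokes equations on the torus $\mathbb{T}^2=(\mathbb{R}/2\pi\Z)^2$. In terms of the vorticity they read
\begin{equation}\label{eq:NS}
\dd w_t=\bigl(\nu\Delta w_t-u[w_t]\cdot\nabla w_t+f^\ast\bigr)\dd t+\dd W_t .
\end{equation}
Here $u[w]=\nabla^\perp\Delta^{-1}w$ is the velocity and $\nu>0$ is the viscosity. The model error $W_t$ is a spatially homogeneous Wiener process with a summable spectrum $(q_k)$. The data consist of finitely many Fourier modes in white noise,
\begin{equation}\label{eq:obs}
\dd Y_t=P_Sw_t\,\dd t+\rho^{1/2}\dd V_t,\qquad Y_0=0,
\end{equation}
where $P_S$ projects onto a finite symmetric set $S$ of wave vectors. The set $S$, the spectrum $(q_k)$ and the noise level $\rho>0$ are fixed and known. The main example is
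\[
S_4=\{\pm(1,0),\pm(0,1)\},
\]
for which the data are four real time series.

Our starting point is the work of \citet{RR20} on the linear stochastic heat equation with noisy observations of all modes. They found that the filter on the augmented state space learns the drift at the rate of the stationary inverse problem analysed by \citet{KVZ11}. They proposed nonlinear equations and other observation processes as the next step. In their model the Fourier modes are independent, so data of the form (\ref{eq:obs}) say nothing about the drift outside $S$. The corresponding stationary problem yields only $|S|$ numbers, whether it is linear or not. We show that nonlinearity and model error together change this picture: a fixed finite set of modes carries information about all of $f^\ast$.

There are three results. The first is about identification. If all $q_k$ are positive, then the law of $Y$ on an arbitrarily short interval determines $f^\ast\in L^2$, $\nu$ and the sub-Gaussian law of $w_0$ if and only if $S$ generates the group $\Z^2$ (Theorem \ref{thm:ident}). No genericity or smallness condition is needed. For $S=S_4$, identification also holds if the model error acts only on the four observed modes, with equal strengths.

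The other two results are about a single long record. They assume that $\nu$ is known, $w_0=0$, and $q_k\asymp|k|^{-2\sigma}$ with $\sigma\ge2$. Let $S$ generate $\Z^2$ and let $f^\ast\in H^\beta$ with $0<\beta<2\sigma-3$. Then the posterior contracts in $L^2$ at the rate $(\log\log t/\log t)^{\beta/2}$, under two prior mass conditions that hold for Gaussian priors conditioned on a large enough Sobolev ball (Theorem \ref{thm:contraction}). A logarithmic rate cannot be avoided: for any finite $S$, the minimax rate over a ball of $H^\beta$ is no faster than $(\log t)^{-\max\{\beta,\sigma-2\}}$ (Theorem \ref{thm:lower}). We do not determine the exact power of the logarithm.

Force recovery from low modes has been studied for the deterministic Navier--Stokes equations by \citet{Martinez22} and \citet{FLMW23}, building on the determining modes of \citet{FP67}. Their convergence results require the force to lie in the observed subspace, and the number of observed modes to grow with the Grashof number. \citet{BCKM25} allow unobserved components of the force that are a known function of the observed ones. Whether the force can be determined beyond the observed scales is raised in Remark 4.6 of \citet{Martinez22}. Without model error this fails in general, see Remark \ref{rem:needed}, and even the viscosity can fail to be identifiable \citep{MSW26}.

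On the statistical side, \citet{NT24} and \citet{KN25} analyse the posterior for the initial condition of a deterministic flow that is sampled over the whole domain. \citet{AG25} treat a semilinear stochastic equation with complete noise-free observations, and \citet{PR25} treat linear equations under measurement noise. Identifiability of the initial law from the law of the observations is the notion of observability introduced by \citet{vH09}, who points out that it is hard to verify beyond linear models, finite state spaces and invertible observation functions. That a nonlinearity can help in an inverse problem is known from deterministic problems with controlled inputs \citep{KLU18,KLL23}. In our problem the observer has no control, and the model error is not observed.

The mechanism is the following. Over a short time, the mean L\'evy area swept out by two modes $j$ and $k$ is proportional to the mode $j+k$, with a factor that depends on neither $f^\ast$ nor $\nu$. We iterate this relation along binary trees, by means of an exact Cameron--Martin identity and a hierarchy of oscillating test functions. The construction is a counterpart, for observations, of the saturation arguments that spread noise or control from a few modes to all modes \citep{EM01,AS05,HM06}. The use of fast oscillations to generate brackets comes from control theory \citep{Liu97}. Neither ergodicity nor filter stability enters the proofs of the first two results.

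Section \ref{sec:math} sets up the problem in Fourier space. The short-time statistics are constructed in Section \ref{sec:short}, which ends with the identification theorem. Posterior contraction rates are derived in Section \ref{sec:long}, and the lower bound in Section \ref{sec:lower}. Conclusions are drawn in Section \ref{sec:conclusions}, and an appendix collects the a priori estimates.

\section{Mathematical problem formulation}\label{sec:math}

Let $\Z_0^2=\Z^2\setminus\{0\}$. We write mean-zero functions as $w(x)=\sum_{k\in\Z_0^2}w(k)e^{\ii k\cdot x}$ and set
\[
\|w\|_r^2=\sum_k|k|^{2r}|w(k)|^2,\qquad \|w\|=\|w\|_0,\qquad \langle v,w\rangle=\sum_kv(-k)w(k).
\]
The corresponding spaces of real functions are $H^r$ and $H=H^0$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear on complex functions, so that $\langle e_k,w\rangle=w(k)$ for $e_k(x)=e^{-\ii k\cdot x}$. The projection onto the modes $|k|\le N$ is denoted by $P_N$.

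The covariance $Q\ne0$ of $W$ satisfies $Qe_k=q_ke_k$, where $q_k=q_{-k}\ge0$ and $\sum_kq_k<\infty$. The set $S=-S\subset\Z_0^2$ is finite and non-empty, $V$ is a standard Brownian motion in $P_SH$, and $w_0$, $W$ and $V$ are independent. For a drift $f\in H$, equation (\ref{eq:NS}) becomes
\begin{equation}\label{eq:model}
\dd w_t=\bigl(\nu\Delta w_t+B(w_t,w_t)+f\bigr)\dd t+\dd W_t
\end{equation}
with the symmetric bilinear map
\[
B(v,w)(k)=\sum_{j+l=k}\gamma(j,l)v(j)w(l),\qquad \gamma(j,l)=\tfrac12(j\times l)\bigl(|l|^{-2}-|j|^{-2}\bigr).
\]
It has a unique solution with paths in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);H^1)$. This solution is a Markov process and a measurable function of $(w_0,f,W)$ \citep{KS12}.

If $j+l=k$, then $|j\times l|\le|k|\min\{|j|,|l|\}$ and $\bigl||j|-|l|\bigr|\le|k|$. For $k\ne0$ we also have $|l|\le2|k||j|$. Hence
\begin{equation}\label{eq:modebound}
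|\gamma(j,l)|\le\frac{|k|^2}{|j||l|},\qquad
|B(v,w)(k)|\le\min\bigl\{|k|^2\|v\|_{-1}\|w\|_{-1},\ 2|k|^3\|v\|\,\|w\|_{-2}\bigr\}.
\end{equation}

Let $\PP_f^t$ be the law of the record $Y_{[0,t]}$. It has a positive density $p_f$ with respect to the law of the pure noise $\rho^{1/2}V$. A prior $\Pi$ on $H$ gives the posterior
\[
\Pi(\dd f\,|\,Y_{[0,t]})\propto p_f(Y_{[0,t]})\,\Pi(\dd f),
\]
which is the drift marginal of the exact nonlinear filter for the pair $(w_t,f)$. We write $\E^\ast$ for expectation under the true drift. For priors $\Pi_t$ that may depend on $t$, we call $\phi_t$ a posterior contraction rate if
\begin{equation}\label{eq:contraction}
\E^\ast\bigl[\Pi_t\bigl(f:\|f-f^\ast\|\ge M_t\phi_t\,\big|\,Y_{[0,t]}\bigr)\bigr]\xrightarrow{t\to\infty}0
\end{equation}
whenever $M_t\to\infty$.

The interaction of the model error with the nonlinearity is described by
\begin{equation}\label{eq:g}
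2\langle e_j,B(Qe_k,w)\rangle=g(j,k)\,w(j+k),\qquad g(j,k)=q_k\,(j\times k)\bigl(|j+k|^{-2}-|k|^{-2}\bigr),
\end{equation}
where $g(j,-j)=0$. The quantity that matters is the antisymmetric part
\begin{equation}\label{eq:kappa}
\kappa(j,k)=g(j,k)-g(k,j)=(j\times k)\Bigl[q_j\bigl(|j+k|^{-2}-|j|^{-2}\bigr)+q_k\bigl(|j+k|^{-2}-|k|^{-2}\bigr)\Bigr].
\end{equation}
Consider a finite rooted tree whose nodes $a$ carry labels $k_a\in\Z_0^2$. We call it \emph{admissible} if the labels of all leaves belong to $S$, and if each inner node $p$ has two children $a$ and $b$ with
\[
k_p=k_a+k_b,\qquad \kappa(k_a,k_b)\ne0 .
\]
A single leaf counts as a tree. A wave vector is \emph{reachable} if it labels the root of an admissible tree, and $S$ is \emph{saturating} if all of $\Z_0^2$ is reachable.

\begin{lemma}\label{lem:saturation}
The set $S$ is saturating in each of the following cases:
\begin{itemize}
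\item[(i)] $q_k>0$ for all $k$, and $S$ generates the group $\Z^2$;
\item[(ii)] $S=S_4$, and $q_s=\max_kq_k$ for all $s\in S_4$.
\end{itemize}
\end{lemma}

\begin{proof}
The reachable set is symmetric. By (\ref{eq:kappa}), $\kappa(j,k)\ne0$ whenever $j\times k\neq0$, $q_j+q_k>0$, and $j+k$ is either longer than both $j$ and $k$ or shorter than both.

In case (i), pick non-parallel $j,j'\in S$ with $j\cdot j'\ge0$. Adding $j$ or $j'$ repeatedly shows that $nj+n'j'$ is reachable for all integers $n,n'\ge1$. Write a given $k\ne0$ as $s_1+\dots+s_r$ with $s_i\in S$. Choose $x=nj+n'j'$ parallel to none of $k,s_1,\dots,s_r$, and replace it by a large multiple. The square bracket in $\kappa(y,s)$ tends to $-q_s|s|^{-2}$ as $|y|\to\infty$. Therefore $x+s_1,\ x+s_1+s_2,\dots,\ x+k$ are reachable in turn. Finally, $k=(x+k)+(-x)$ is shorter than both summands.

In case (ii), every vector off the axes is reached from one of $(\pm1,\pm1)$ by unit steps that increase the length. For $|n|\ge2$ write $(n,0)=(n,1)+(0,-1)$. The square bracket in (\ref{eq:kappa}) is then at most $(1/20-3/4)\max_kq_k<0$. The other axis is treated in the same way.
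\end{proof}

\section{Short-time state and drift identification problem}\label{sec:short}

In this section we construct statistics of a short record $Y_{[0,\tau]}$, $\tau\le1$, whose means approximate moments of the unobserved modes. We fix $R,\eta>0$ and suppose that
\begin{equation}\label{eq:class}
\|f\|\le R,\qquad \E\,e^{\eta\|w_0\|^2}\le R .
\end{equation}
Positive constants $c$ and $C$ may change from line to line, and depend only on $\nu$, $Q$, $\rho$, $S$, $R$ and $\eta$. By Lemma \ref{lem:energy} and Fernique's theorem, the random variable
\begin{equation}\label{eq:m}
m=1+\sup_{t\le\tau}\bigl(\|w_t\|+\|W_t\|\bigr)\qquad\text{satisfies}\qquad\E\,e^{cm^2}\le C .
\end{equation}

\subsection{An identity for exponential statistics}

A \emph{probe} is a pair $(h,\zeta)$ of smooth deterministic functions on $[0,\tau]$, with values in a finite-dimensional space of mean-zero trigonometric polynomials, such that $h=P_Sh$ and $\zeta=\dot\zeta=0$ at $t=0$ and $t=\tau$. We associate with it the statistic $G$ defined by
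\begin{equation}\label{eq:G}
\log G=\int_0^\tau\langle h,\dd Y\rangle-\int_0^\tau\Bigl(\frac\rho2\langle h,h\rangle+\frac12\langle Q\dot\zeta,\dot\zeta\rangle+\langle h+\ddot\zeta,Q\zeta\rangle+\langle\dot\zeta,B(Q\zeta,Q\zeta)\rangle\Bigr)\dd t .
\end{equation}
Neither $f$ nor $\nu$ appears in this formula. For a real probe, let $w^\zeta$ solve (\ref{eq:model}) with $W+Q\zeta$ in place of $W$. Put $\wt=w^\zeta-Q\zeta$ and
\begin{equation}\label{eq:X}
X=\int_0^\tau\Bigl(\langle h+\ddot\zeta,\wt\rangle+2\langle\dot\zeta,B(Q\zeta,\wt)\rangle+\langle\dot\zeta,\nu\Delta\wt+B(\wt,\wt)\rangle\Bigr)\dd t .
\end{equation}

\begin{lemma}\label{lem:identity}
For every real probe, $\E\,G=\E\,e^X$.
\end{lemma}

\begin{proof}
Averaging over $V$ replaces $\int\langle h,\dd Y\rangle-\frac\rho2\int\langle h,h\rangle\dd t$ in the exponent by $\int\langle h,w\rangle\dd t$. Testing (\ref{eq:model}) with $\dot\zeta$ gives
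\[
\int\langle h,w\rangle\dd t=\int\langle\dot\zeta,\dd W\rangle+\Psi(w),\qquad
\Psi(w)=\int\Bigl(\langle h+\ddot\zeta,w\rangle+\langle\dot\zeta,\nu\Delta w+B(w,w)\rangle\Bigr)\dd t ,
\]
because $\int\langle\dot\zeta,f\rangle\dd t=0$. By the Cameron--Martin theorem,
\[
\E\exp\Bigl(\Psi(w)+\int\langle\dot\zeta,\dd W\rangle-\frac12\int\langle Q\dot\zeta,\dot\zeta\rangle\dd t\Bigr)=\E\exp\Psi(\wt+Q\zeta).
\]
Since $\int\langle\dot\zeta,\Delta Q\zeta\rangle\dd t=0$, the difference $\Psi(\wt+Q\zeta)-X$ is the integral of the last two terms in (\ref{eq:G}).
\end{proof}

We will use complex probes, and so we need to continue $X$ analytically. The difference $v=\wt-w$ solves
\begin{equation}\label{eq:v}
\dot v=\nu\Delta v+2B(w,v)+\bigl[\nu\Delta\xi+2B(w,\xi)+B(v+\xi,v+\xi)\bigr],\qquad v_0=0,
\end{equation}
with $\xi=Q\zeta$. We measure paths on $[0,\tau]$ in the norm
\[
\|v\|_{\mathcal Y}=\sup_{t\le\tau}\|v_t\|_{-1}+\Bigl(\int_0^\tau\bigl(\|v_t\|^2+\|\dot v_t\|_{-2}^2\bigr)\dd t\Bigr)^{1/2}.
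\]

\begin{lemma}\label{lem:analytic}
Let $D=Cm^3e^{C\tau m^2}$ with $C$ sufficiently large. For complex $\xi$ with $D\sup_t\|\xi_t\|<2$, equation (\ref{eq:v}) has a solution that is holomorphic in $\xi$ and satisfies $\|v\|_{\mathcal Y}\le D\sup_t\|\xi_t\|$. For real $\xi=Q\zeta$ it equals $\wt-w$.
\end{lemma}

\begin{proof}
Replace the square bracket in (\ref{eq:v}) by a given $F\in L^2(0,\tau;H^{-2})$. By (\ref{eq:B2}),
\[
\frac12\frac{\dd}{\dd t}\|v\|_{-1}^2+\nu\|v\|^2\le Cm\|v\|_{-1}\|v\|+\|F\|_{-2}\|v\| .
\]
Gronwall's inequality, together with (\ref{eq:B1}) for the time derivative, shows that the linear solution map $F\mapsto v\in\mathcal Y$ has norm at most $D_0=Cme^{C\tau m^2}$.

Let $\delta=\sup_t\|\xi_t\|\le1$. By (\ref{eq:B1}), the square bracket has norm at most $C(m\delta+\|v\|_{\mathcal Y}^2)$ in $L^2(0,\tau;H^{-2})$. On the ball $\|v\|_{\mathcal Y}\le r$ it is Lipschitz in $v$ with constant $C(\delta+r)$. The Picard iteration is therefore a contraction on the ball of radius $2CD_0m\delta$, provided that $D_0^2m\delta$ is small. The iterates are polynomials in $\xi$ and converge uniformly. The last claim follows from the uniqueness of weak solutions in two dimensions.
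\end{proof}

Formula (\ref{eq:X}) with $\wt=w+v$ now defines $X$ for complex probes in a random neighbourhood of zero. We write $[z_1\cdots z_n]\Phi$ for the coefficient of $z_1\cdots z_n$ in the Taylor series of $\Phi$ at zero. By (\ref{eq:m}),
\begin{equation}\label{eq:Dmoments}
\|D\|_{L^{4n}(\PP)}\le Cn^{3/2}\qquad\text{if}\quad\tau\le c/n .
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $\tau\le c/n$. Consider complex probes that depend polynomially on $z\in\mathbb C^n$ and vanish at $z=0$. Then $\E\,[z_1\cdots z_n]G=\E\,[z_1\cdots z_n]e^X$.
\end{lemma}

\begin{proof}
The family lies in the complexification of a finite-dimensional space of real probes, whose elements we denote by $\lambda$. In this proof constants may depend on that space and on $n$. By Lemma \ref{lem:analytic} and (\ref{eq:modebound}), $X$ is holomorphic and bounded by one on the ball $|\lambda|\le r=c/D$. Let $T(\lambda)$ be the Taylor polynomial of degree $n$ of $e^X$. Cauchy's estimates show that $C(|\lambda|/r)^{n+1}$ bounds $|e^X-T|$ on the event $\{r\ge2|\lambda|\}$, and that it bounds $|T|$ on the complement.

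For small real $\lambda$ we have $|X|\le C|\lambda|(1+\sup_t\|w^\zeta_t\|^2)$. Lemma \ref{lem:energy}, with the drift $f+Q\dot\zeta$, gives $\E e^{2X}\le C$. Hence, by (\ref{eq:Dmoments}),
\[
\E\bigl[e^X;\,r<2|\lambda|\bigr]\le C\,\PP(r<2|\lambda|)^{1/2}\le C|\lambda|^{n+1}.
\]
With Lemma \ref{lem:identity} we obtain $\E\,G(\lambda)=\E\,T(\lambda)+O(|\lambda|^{n+1})$ for real $\lambda$. Since $G$ is entire and $\sup_{|\lambda|\le1}|G|$ is integrable, $\E\,T$ is the expected Taylor polynomial of degree $n$ of $G$. This identity between polynomials extends to complex $\lambda$, and we substitute $\lambda=\lambda(z)$.
\end{proof}

\subsection{Analysis of nested oscillatory probes}

For a continuous function $\alpha:[0,\tau]\to\mathbb C$, put
\[
|\alpha|_\ast=\sup_{t\le\tau}\Bigl|\int_0^t\alpha_s\,\dd s\Bigr| .
\]
The next lemma shows that a term of $X$ is negligible once its coefficient is small in this weak norm.

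\begin{lemma}\label{lem:oscillation}
For deterministic $\alpha$ and $k\in\Z_0^2$ there is a random variable $\Theta$ such that
\[
\Bigl|\int_0^\tau\alpha\,\wt(k)\,\dd t\Bigr|+\Bigl|\int_0^\tau\alpha\,B(\wt,\wt)(k)\,\dd t\Bigr|\le\Theta
\]
for all $\wt=w+v$ with $\|v\|_{\mathcal Y}\le1$, and $\|\Theta\|_{L^p(\PP)}\le(Cp)^C|k|^3|\alpha|_\ast$ for all $p\ge2$.
\end{lemma}

\begin{proof}
Write $\wt=W+y$. Then $\|y\|_{\mathcal Y}\le Cm^2$ by (\ref{eq:model}) and (\ref{eq:B1}). With $A_t=\int_0^t\alpha\,\dd s$, It\^o's formula gives
\begin{align*}
I_t&:=\int_0^t\alpha W\,\dd s=A_tW_t-\int_0^tA\,\dd W,\\
J&:=\int_0^\tau\alpha B(W,W)(k)\,\dd t=A_\tau B(W_\tau,W_\tau)(k)-2\int_0^\tau A\,B(W,\dd W)(k).
\end{align*}
There is no It\^o correction, because $k\ne0$. By the Burkholder--Davis--Gundy inequality, $\sup_t\|I_t\|$ and $|k|^{-2}|J|$ have $L^p$ norms at most $(Cp)^C|\alpha|_\ast$. The remaining terms are integrated by parts path by path:
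\begin{align*}
\int\alpha\,y(k)\,\dd t&=A_\tau y_\tau(k)-\int A\,\dot y(k)\,\dd t,\\
\int\alpha B(W,y)(k)\,\dd t&=B(I_\tau,y_\tau)(k)-\int B(I,\dot y)(k)\,\dd t,\\
\int\alpha B(y,y)(k)\,\dd t&=A_\tau B(y_\tau,y_\tau)(k)-2\int A\,B(y,\dot y)(k)\,\dd t .
\end{align*}
By (\ref{eq:modebound}) each is at most $C|k|^3m^4(|\alpha|_\ast+\sup_t\|I_t\|)$ in modulus. The claim follows from (\ref{eq:m}).
\end{proof}

We can now construct the statistics. In the next proposition constants may also depend on $\ell$.

\begin{proposition}\label{prop:moments}
Consider $\ell$ admissible trees with root labels $k_1,\dots,k_\ell$. Suppose that they have $n$ leaves in total, that their depth is at most $L$, and that $|\kappa|\ge\kappa_\ast$ at all inner nodes, where $0<\kappa_\ast\le1$. Let $0<\tau\le(Cn)^{-C}$. There is a statistic $Z$ of $Y_{[0,\tau]}$, built from the trees, $Q$, $\rho$, $\kappa_\ast$ and $\tau$ alone, such that under (\ref{eq:class})
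\begin{equation}\label{eq:moments}
\Bigl|\E Z-\E\prod_{i=1}^\ell w_0(k_i)\Bigr|\le(Cn)^C\tau^{1/2},\qquad
\E|Z|^2\le(\tau\kappa_\ast)^{-Cn2^L}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: frequencies.} Let $\Lambda=\tau^{-6}\kappa_\ast^{-1}\ge4n$ and $\Omega_d=\Lambda^{2^d-1}$, so that $\Omega_d=\Lambda\Omega_{d-1}^2$. Number the inner nodes $p$ by distinct integers $\iota_p\in\{1,\dots,n-1\}$. Roots have depth zero and frequency zero. If $p$ has children $a,b$ of depth $d$, taken in a fixed order, set
\[
\omega_a=\iota_p\Omega_d,\qquad\omega_b=\omega_p-\iota_p\Omega_d .
\]
By induction, frequencies at depth $d$ have modulus at most $n\Omega_d$. In particular $|\omega_p|\le\Omega_d/4$ in this definition.

Now let $a,b$ be any two non-root nodes, possibly equal, that are not siblings, and let $d$ be the larger of their depths. Then $\omega_a+\omega_b$ lies within $\Omega_d/2$ of a non-zero integer multiple of $\Omega_d$. Consequently
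\begin{equation}\label{eq:nonresonance}
|\omega_a+\omega_b|\ge\Omega_d/2\ge|\omega_a|/(2n).
\end{equation}

\emph{Step 2: amplitudes.} Let $n_a$ be the number of leaves in the subtree rooted at $a$, and put $\chi_a(t)=\sin^{2n_a}(\pi t/\tau)$. Then $\chi_p=\chi_a\chi_b$ for the children $a,b$ of $p$. Define
\[
\psi_a=\chi_a\Big/\int_0^\tau\chi_a\,\dd t\quad\text{for roots},\qquad
\zeta_a=A_a\chi_ae^{\ii\omega_at},\quad\psi_a=-\ddot\zeta_a\quad\text{for non-roots}.
\]
The complex amplitudes are chosen from the roots downwards, such that the children $a,b$ of $p$ satisfy
\begin{equation}\label{eq:amplitudes}
A_a=A_b,\qquad\ii\,\omega_a\,\kappa(k_a,k_b)\,A_a^2=T_p:=
\begin{cases}1\big/\int_0^\tau\chi_p\,\dd t&\text{if $p$ is a root},\\ A_p\omega_p^2&\text{otherwise}.\end{cases}
\end{equation}
In the first case $|A_a|^2\le Cn/(\tau\kappa_\ast\Lambda)=Cn\tau^5$. In the second, $|A_a|^2\le|A_p|n^2/(\kappa_\ast\Lambda)=|A_p|n^2\tau^6$. Hence $|A_a|\le\tau^{3/2}$ for all non-root nodes.

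Attach variables $z_1,\dots,z_n$ to the leaves, and let $z_a$ be the product of the variables in the subtree rooted at $a$. We use the probe and the statistic
\[
h=\sum_{a\ \rm leaf}z_a\psi_ae_{k_a},\qquad\zeta=\sum_{a\ \text{non-root}}z_a\zeta_ae_{k_a},\qquad Z=[z_1\cdots z_n]G .
\]
Thus $Z$ is a polynomial in the $n$ integrals $\int\psi_a\,\dd Y(k_a)$ indexed by the leaves.

\emph{Step 3: cancellation.} We have
\[
h+\ddot\zeta=\sum_{a\ \rm root}z_a\psi_ae_{k_a}-\sum_{p\ \rm inner}z_p\psi_pe_{k_p}.
\]
Together with (\ref{eq:g}), this turns (\ref{eq:X}) into
\begin{equation}\label{eq:Xexpanded}
\begin{split}
X={}&\sum_{a\ \rm root}z_a\int\psi_a\wt(k_a)\,\dd t+\sum_{p\ \rm inner}z_p\int\alpha_p\wt(k_p)\,\dd t\\
&+{\sum_{a,b}}'z_az_b\,g(k_a,k_b)\int\dot\zeta_a\zeta_b\,\wt(k_a+k_b)\,\dd t\\
&+\sum_{a\ \text{non-root}}z_a\int\dot\zeta_a\bigl(\nu\Delta\wt+B(\wt,\wt)\bigr)(k_a)\,\dd t .
\end{split}
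\end{equation}
The primed sum runs over ordered pairs of non-root nodes that are not siblings. The sibling pairs are collected in
\begin{align*}
\alpha_p&=g(k_a,k_b)\dot\zeta_a\zeta_b+g(k_b,k_a)\dot\zeta_b\zeta_a-\psi_p\\
&=g(k_b,k_a)\frac{\dd}{\dd t}(\zeta_a\zeta_b)+\kappa(k_a,k_b)A_a^2\dot\chi_a\chi_be^{\ii\omega_pt}+\bigl(T_p\chi_pe^{\ii\omega_pt}-\psi_p\bigr),
\end{align*}
where we used (\ref{eq:amplitudes}). The last bracket vanishes if $p$ is a root. Otherwise it equals
\[
A_p\Bigl(2\frac{\dd}{\dd t}\bigl(\dot\chi_pe^{\ii\omega_pt}\bigr)-\ddot\chi_pe^{\ii\omega_pt}\Bigr).
\]
All labels satisfy $|k_a|\le Cn$, so all values of $g$ that occur are $O(n^2)$. Each $\chi_a$ and each product $\chi_a\chi_b$ has total variation two, while $|\dot\chi_a|\le Cn/\tau$ and $|\ddot\chi_a|\le Cn^2/\tau^2$. It follows that
\begin{equation}\label{eq:weaksmall}
|\alpha_p|_\ast\le Cn^2\tau^{1/2},\qquad|\dot\zeta_a|_\ast\le\tau^{3/2},\qquad|\dot\zeta_a\zeta_b|_\ast\le Cn\tau^3 .
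\end{equation}
The last bound is for pairs in the primed sum. It comes from (\ref{eq:nonresonance}) and one integration by parts.

\emph{Step 4: the bias.} Let $X_0=\sum_{a\ \rm root}z_aw_0(k_a)$. On the polydisc $\max_i|z_i|\le r\le1$ we have $\sup_t\|Q\zeta\|\le Cn\tau^{3/2}r$, and every monomial in (\ref{eq:Xexpanded}) has modulus at most $r$. For a root $a$, the function $\psi_a$ is a probability density, so (\ref{eq:model}) and (\ref{eq:modebound}) give
\[
\Bigl|\int\psi_a\wt(k_a)\,\dd t-w_0(k_a)\Bigr|\le|k_a|\,\|v\|_{\mathcal Y}+C\tau|k_a|^2m^2+\sup_{t\le\tau}|W_t(k_a)| .
\]
We bound $\|v\|_{\mathcal Y}$ by Lemma \ref{lem:analytic} and (\ref{eq:Dmoments}). The other $O(n^2)$ terms of (\ref{eq:Xexpanded}) are bounded by Lemma \ref{lem:oscillation} and (\ref{eq:weaksmall}). Adding up, we obtain a random variable $\mathcal R\ge Cn\tau^{3/2}D$ with
\[
\|\mathcal R\|_{L^{2n}(\PP)}\le(Cn)^C\tau^{1/2}\le1
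\]
and with the following property. On the polydisc of radius $r=\min\{1,1/\mathcal R\}$, the function $X$ is holomorphic and $|X-X_0|\le r\mathcal R\le1$. Cauchy's estimate yields
\[
\bigl|[z_1\cdots z_n](e^X-e^{X_0})\bigr|\le2e^{\ell\|w_0\|}r^{1-n}\mathcal R\le2e^{\ell\|w_0\|}(\mathcal R+\mathcal R^n).
\]
Since $[z_1\cdots z_n]e^{X_0}=\prod_iw_0(k_i)$, the first bound in (\ref{eq:moments}) follows from Lemma \ref{lem:taylor} and the Cauchy--Schwarz inequality.

\emph{Step 5: the variance.} On the polydisc of deterministic radius $r_0=\Lambda^{-C2^L}$, the functions $h$, $\zeta$, $\dot\zeta$ and $\ddot\zeta$ have $H^1$ norm at most one. There $\E|G|^2\le C\,\E e^{2m}\le C$. Cauchy's formula gives $\E|Z|^2\le Cr_0^{-2n}$.
\end{proof}

\subsection{Identification of state, viscosity and drift}

We call a law $\mu$ on $H$ sub-Gaussian if $\int e^{\eta\|x\|^2}\mu(\dd x)<\infty$ for some $\eta>0$. Point masses and Gaussian measures are examples.

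\begin{theorem}\label{thm:ident}
Let $S$ be saturating and let $t_0>0$. Among all triples $(\mu,\nu,f)$ with a sub-Gaussian initial law $\mu$, a viscosity $\nu>0$ and a drift $f\in H$, the law of $Y_{[0,t_0]}$ determines the triple. If $q_k>0$ for all $k$, this identification property holds if and only if $S$ generates $\Z^2$.
\end{theorem}

\begin{proof}
Suppose that two triples give the same law of $Y_{[0,t_0]}$, and let $0\le s<t_0$. By Lemma \ref{lem:energy} and the Markov property, Proposition \ref{prop:moments} applies to the record $Y_{s+\cdot}-Y_s$, with $w_s$ in place of $w_0$. The same statistic serves both triples. Letting $\tau\to0$ shows that all joint moments of the Fourier coefficients of $w_s$ agree. Both laws of $w_s$ are sub-Gaussian, so they coincide. The case $s=0$ identifies $\mu$.

Next pick $k$ with $q_k>0$. By It\^o's formula,
\[
\frac{\dd}{\dd s}\operatorname{Var}w_s(k)=-2\nu|k|^2\operatorname{Var}w_s(k)+2\operatorname{Re}\operatorname{Cov}\bigl(w_s(k),B(w_s,w_s)(k)\bigr)+q_k .
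\]
The variance cannot vanish on all of $(0,t_0)$, since that would force $q_k=0$. Hence this equation determines $\nu$. The drift is then determined by
\begin{equation}\label{eq:balance}
f(k)=\frac{\dd}{\dd s}\E w_s(k)+\nu|k|^2\,\E w_s(k)-\E B(w_s,w_s)(k).
\end{equation}

In the last statement, sufficiency follows from Lemma \ref{lem:saturation}. If $S$ generates a proper subgroup of $\Z^2$, there is a non-zero $x_0\in\mathbb T^2$ with $e^{\ii s\cdot x_0}=1$ for all $s\in S$. The equation and the law of $W$ are invariant under translations. For $w_0=0$, the drifts $f$ and $f(\cdot+x_0)$ therefore give the same law of $Y$.
\end{proof}

\begin{remark}\label{rem:needed}
Both the nonlinearity and the model error are needed. If $B$ is removed, the law of $Y$ depends on $f$ only through $P_Sf$. If $W$ is removed, $w_0=0$ and $f=\cos(Kx_1)$, then the solution remains a multiple of $f$. It is invisible whenever $(K,0)\notin S$.
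\end{remark}

\section{Long-time drift estimation}\label{sec:long}

We now turn to inference from a single record, under the following conditions.

\begin{assumption}\label{ass}
The viscosity is known, $w_0=0$, and $S$ generates $\Z^2$. The spectrum satisfies $c|k|^{-2\sigma}\le q_k\le C|k|^{-2\sigma}$ for some $\sigma\ge2$, and the regularity index satisfies $0<\beta<2\sigma-3$.
\end{assumption}

Constants may now also depend on $\beta$, and on the exponent $a$ below. We set
\begin{equation}\label{eq:rate}
\phi_t=\Bigl(\frac{\log\log t}{\log t}\Bigr)^{\beta/2}.
\end{equation}

\subsection{A moment estimator}

We insert the statistics of Proposition \ref{prop:moments} into (\ref{eq:balance}). Their variance grows rapidly with the depth of the trees, so we use balanced trees.

\begin{lemma}\label{lem:estimator}
Let Assumption \ref{ass} hold. For every $R>0$ and $a\in(0,1)$ there are estimators $\widehat f_t$ such that, for all large $t$,
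\[
\sup_{\|f\|_\beta\le R}\PP_f^t\bigl(\|\widehat f_t-f\|>C\phi_t\bigr)\le e^{-t^a}.
\]
\end{lemma}

\begin{proof}
Let $|k|\ge8$. Among the four corners of a lattice square containing $k/2$ there is a point $j$ with $j\times k\ne0$. Then $|j|,|k-j|\le|k|/2+2\le3|k|/4$, and (\ref{eq:kappa}) gives $|\kappa(j,k-j)|\ge c|k|^{-2\sigma-2}$. We repeat this splitting until all labels are shorter than $8$, and then attach fixed trees from Lemma \ref{lem:saturation}. For one or two root labels of length at most $2N$ this produces trees with
\[
n\le CN,\qquad2^L\le CN,\qquad\kappa_\ast\ge cN^{-2\sigma-2}.
\]

Suppose for the moment that $w_0$ is random, with $\E e^{\eta_0\|w_0\|^2}$ bounded by a fixed constant, where $\eta_0$ is from Lemma \ref{lem:energy}. Let $N$ be large and let $\tau$ be a sufficiently large negative power of $N$. Proposition \ref{prop:moments}, applied at time $s\in[1,2]$, provides statistics $Z_k(s)$ and $Z_{jl}(s)$ for $|j|,|k|,|l|\le2N$. Their means are within $N^{-\beta-6}$ of $\E w_s(k)$ and $\E[w_s(j)w_s(l)]$, and their second moments are at most $\exp(CN^2\log N)$. For $0<|k|\le N$ define
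\begin{equation}\label{eq:U}
U(k)=Z_k(2)-Z_k(1)+\int_1^2\Bigl(\nu|k|^2Z_k(s)-\sum_{\substack{j+l=k\\|j|,|l|\le2N}}\gamma(j,l)Z_{jl}(s)\Bigr)\dd s .
\end{equation}
Let $U$ be the real part of the trigonometric polynomial with these coefficients. It is a function of $Y_{[0,3]}$.

We compare (\ref{eq:U}) with the integral of (\ref{eq:balance}) over $[1,2]$. In every omitted term of the sum, both $|j|$ and $|l|$ exceed $N$, so $|\gamma(j,l)|\le1$ by (\ref{eq:modebound}). For each $k$ the omitted terms thus add up to at most
\[
\|w_s-P_Nw_s\|^2\le N^{-\beta-1}\|w_s\|_r^2,\qquad r=(\beta+1)/2 .
\]
Since $r<\sigma-1$, Lemma \ref{lem:smoothing}(i) bounds $\E\|w_s\|_r^2$. There are $O(N^2)$ values of $k$, and $\|f-P_Nf\|\le RN^{-\beta}$. Hence
\begin{equation}\label{eq:Ubounds}
\|\E U-f\|\le CN^{-\beta},\qquad\E\|U\|^2\le\Sigma:=\exp(CN^2\log N).
\end{equation}
Replacing $U$ by zero when $\|U\|>\Sigma N^\beta$ changes its mean by at most $N^{-\beta}$.

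Now return to $w_0=0$. Divide $[0,t]$ into $J\asymp t/\log t$ blocks of length $3+\nu^{-1}\log t$. Evaluate the truncated statistic on the last three time units of each block, and let $\widehat f_t$ be the average. By (\ref{eq:energy_a}), outside an event of probability $Cte^{-\eta_0t}$ we have $\|w\|^2\le t$ at the start of every block. Given such a starting state, (\ref{eq:energy_a}) also bounds the expectation of $e^{\eta_0\|w\|^2}$ a time $\nu^{-1}\log t$ later by a constant. So, by (\ref{eq:Ubounds}), each block statistic has a conditional mean within $CN^{-\beta}$ of $f$.

The Azuma--Hoeffding inequality, applied to each of the $O(N^2)$ coordinates, shows that $\widehat f_t$ lies within $CN^{-\beta}$ of the average conditional mean, except with probability
\[
CN^2\exp\bigl(-cJ\,\Sigma^{-2}N^{-4\beta-2}\bigr).
\]
Take $N=\lfloor c_1(\log t/\log\log t)^{1/2}\rfloor$, with $c_1$ so small that $\Sigma^2N^{4\beta+2}\le t^{(1-a)/2}$.
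\end{proof}

\subsection{Asymptotic rates for the posterior}

We also need to bound the Kullback--Leibler divergence between laws of the observations. A direct application of Girsanov's theorem would require $f-f^\ast\in H^\sigma$. We avoid this by a nudging coupling of the kind used in the ergodic theory of (\ref{eq:NS}) \citep{GMR17}.

\begin{lemma}\label{lem:KL}
Under Assumption \ref{ass}, ${\rm KL}(\PP^t_{f^\ast}\,\|\,\PP^t_f)\le Ct\|f-f^\ast\|^2$ for all $f\in H$, where $C$ depends on $\|f^\ast\|$ but not on $f$ or $t$.
\end{lemma}

\begin{proof}
Let $(w,Y)$ be generated with the drift $f^\ast$. Let $w'$ solve (\ref{eq:model}) with $w_0'=0$, the same $W$, and the drift $f+\lambda P_J(w-w')$, where $\lambda=\nu J^2/2$. By (\ref{eq:B0}) and (\ref{eq:B2}), the difference $v=w-w'$ satisfies
\[
\frac12\frac{\dd}{\dd t}\|v\|_{-1}^2+\nu\|v\|^2+\lambda\|P_Jv\|_{-1}^2\le C\|w\|_1\|v\|_{-1}^{3/2}\|v\|^{1/2}+\|f-f^\ast\|\,\|v\|_{-1}.
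\]
Since $\frac\nu2\|v\|^2+\lambda\|P_Jv\|_{-1}^2\ge\lambda\|v\|_{-1}^2$, Young's inequality gives
\[
\frac{\dd}{\dd t}\|v\|_{-1}^2\le\bigl(\eta_0\nu\|w\|_1^2+C-2\lambda\bigr)\|v\|_{-1}^2+\|f-f^\ast\|^2 ,
\]
with $C$ independent of $J$. By Lemma \ref{lem:energy}, $\E\exp(\eta_0\nu\int_s^t\|w_r\|_1^2\,\dd r)\le Ce^{C(t-s)}$. Fixing $J$ large, we obtain $\sup_t\E\|v_t\|_{-1}^2\le C\|f-f^\ast\|^2$.

The pair $(w',Y)$ solves (\ref{eq:model}) and (\ref{eq:obs}) with the drift $f$ and the shifted noises $W+\lambda\int P_Jv\,\dd s$ and $V+\rho^{-1/2}\int P_Sv\,\dd s$. The law of an adapted shift of a Wiener process has relative entropy at most half the expected squared Cameron--Martin norm of the shift \citep{Lehec13}. By the data processing inequality,
\[
{\rm KL}(\PP^t_{f^\ast}\,\|\,\PP^t_f)\le\frac12\,\E\int_0^t\bigl(\lambda^2\|Q^{-1/2}P_Jv\|^2+\rho^{-1}\|P_Sv\|^2\bigr)\dd s .
\]
Only finitely many modes appear, so the integrand is at most $C\|v\|_{-1}^2$.
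\end{proof}

We impose two conditions on the priors, for some $a\in(0,1)$ and all large $t$:
\begin{itemize}
\item[(P1)] $\Pi_t(\|f-f^\ast\|^2\le t^{a-1})\ge e^{-Ct^a}$ for some $C$;
\item[(P2)] for every $A>0$ there is $R$ such that $\Pi_t(\|f\|_\beta>R)\le e^{-At^a}$.
\end{itemize}
Let $\mathcal N_\alpha$ be the centred Gaussian measure with variances $|k|^{-2\alpha-2}$ in the Fourier basis. It is the two-dimensional version of the prior of \citet{RR20}.

\begin{theorem}\label{thm:contraction}
Let Assumption \ref{ass} hold, let $f^\ast\in H^\beta$, and let the priors satisfy {\rm(P1)} and {\rm(P2)}. Then the posterior contracts in the sense of (\ref{eq:contraction}) at the rate
\[
\phi_t=\Bigl(\frac{\log\log t}{\log t}\Bigr)^{\beta/2}.
\]
For any $\alpha>\beta$, the two conditions hold for
\begin{itemize}
\item[(i)] the fixed prior $\mathcal N_\alpha$ conditioned on $\{\|f\|_\beta\le R_0\}$, provided that $R_0>\|f^\ast\|_\beta$;
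\item[(ii)] the law of $t^{-1/4}F$ with $F\sim\mathcal N_\alpha$, provided that $f^\ast\in H^{\alpha+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
We follow the testing approach described by \citet{GV17}. Let $\bar p$ be the average of $p_f/p_{f^\ast}$ under the prior conditioned on the ball in (P1). Jensen's inequality and Lemma \ref{lem:KL} give $\E^\ast[-\log\bar p]\le Ct^a$, while $\E^\ast(\log\bar p)_+\le\E^\ast\bar p=1$. By Markov's inequality and (P1), for large $A$ the bound
\[
\int\frac{p_f}{p_{f^\ast}}\,\Pi_t(\dd f)\ge e^{-At^a}
\]
holds with probability at least $1-C/A$.

Choose $R\ge\|f^\ast\|_\beta$ from (P2) with $A+1$ in place of $A$. Take $\widehat f_t$ from Lemma \ref{lem:estimator} with this radius and an exponent $a'\in(a,1)$. Consider the test that rejects when $\|\widehat f_t-f^\ast\|>M_t\phi_t/2$. For large $t$, its error probability is at most $e^{-t^{a'}}$ under $f^\ast$, and also under every $f$ with $\|f\|_\beta\le R$ and $\|f-f^\ast\|\ge M_t\phi_t$. The expectation in (\ref{eq:contraction}) is therefore at most
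\[
\frac CA+e^{-t^{a'}}+e^{At^a}\bigl(e^{-(A+1)t^a}+e^{-t^{a'}}\bigr).
\]
Let $t\to\infty$ and then $A\to\infty$.

For the examples we use two standard facts \citep[Chapter 11]{GV17}. Translating a centred ball by $h\in H^{\alpha+1}$ multiplies its $\mathcal N_\alpha$-measure by at least $\exp(-\|h\|_{\alpha+1}^2/2)$. Also, $\mathcal N_\alpha(\|f\|_\beta\le\epsilon)\ge\exp(-C\epsilon^{-2/(\alpha-\beta)})$ for $\epsilon\le1$.

In case (i), let $J=(2R_0/\epsilon)^{1/\beta}$. For small $\epsilon$, the ball $\{\|f-P_Jf^\ast\|_\beta\le\epsilon/2\}$ lies in both $\{\|f-f^\ast\|\le\epsilon\}$ and $\{\|f\|_\beta\le R_0\}$. Its measure is at least $\exp(-C\epsilon^{-p})$ for some $p=p(\alpha,\beta)$. This gives (P1) with $a=p/(p+2)$, and (P2) is immediate. In case (ii), the translation bound gives (P1) with $a=1/2$, and (P2) follows from Fernique's theorem.
\end{proof}

\begin{remark}
A weaker conclusion holds whenever $S$ is saturating, $\nu$ is known and $w_0=0$: for every fixed prior on $H$, the posterior is consistent at prior-almost every $f^\ast$. Indeed, for fixed $k$ and arbitrary admissible trees, (\ref{eq:modebound}) and (\ref{eq:moments}) bound the bias of (\ref{eq:U}) by $C_kN^{-2}+C_N\tau^{1/2}$. Evaluate $U(k)$ on the windows $[i^2-3,i^2]$. By (\ref{eq:energy_a}) and the Borel--Cantelli lemma, such a bound eventually holds conditionally on the past at time $(i-1)^2$. Apply the martingale law of large numbers, and let $\tau\to0$ and then $N\to\infty$. This expresses every $f\in H$, almost surely, as one and the same measurable function of $Y_{[0,\infty)}$. Doob's consistency theorem \citep[Chapter 6]{GV17} then applies.
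\end{remark}

\section{A minimax lower bound}\label{sec:lower}

In this section $w_0=0$ and $q_k\asymp|k|^{-2\sigma}$ with $\sigma\ge2$, while the finite set $S$ and the index $\beta>0$ are arbitrary. We compare the drifts $f$ and $-f$, where
\[
f(x)=RK^{-\bar\beta}\cos(Kx_1),\qquad\bar\beta=\max\{\beta,\sigma-2\},
\]
and $K$ is a large integer. All constants are independent of $K$.

Let $T_\theta$ denote translation by $(\theta,0)$, acting on states, paths and measures. The group $\Gamma=\{T_{2\pi j/K}:j\in\Z\}$ fixes $f$, and $T_{\pi/K}f=-f$. Hence
\begin{equation}\label{eq:equivariance}
\PP_{-f}^t=T_{\pi/K}\PP_f^t .
\end{equation}
We show that the observation noise turns invariance under $\Gamma$ into approximate invariance under all $T_\theta$. For short records this is a moment matching argument, as in multi-reference alignment \citep{BNR20}.

Let $\mathcal H=L^2(I;P_SH)$, where $I$ is a finite union of bounded intervals. For a finite measure $\lambda$ on $\mathcal H$, let $\mathsf N_\lambda$ be the mixture over $\lambda(\dd h)$ of the laws of $h\,\dd t+\rho^{1/2}\dd V$ on $I$.

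\begin{lemma}\label{lem:mixture}
If $\lambda$ is $\Gamma$-invariant, then for all $\theta$, with constants independent of $I$,
\[
\|\mathsf N_\lambda-T_\theta\mathsf N_\lambda\|_{\rm TV}\le Ce^{-cK}\int e^{\eta_0\nu\|h\|_{\mathcal H}^2}\lambda(\dd h).
\]
\end{lemma}

\begin{proof}
Let $s_\ast=\max_{s\in S}|s|$ and $\delta=1/(2es_\ast)$. By Markov's inequality we may discard the part of $\lambda$ outside the invariant ball $\|h\|_{\mathcal H}^2\le\rho\delta K$. The tensor $\int(T_\theta h)^{\otimes d}\lambda(\dd h)$ is a trigonometric polynomial in $\theta$ of degree at most $ds_\ast$, and it has period $2\pi/K$. It is therefore constant if $ds_\ast<K$. With respect to the pure noise law, the squared $L^2$ distance between the densities of $\mathsf N_\lambda$ and $T_\theta\mathsf N_\lambda$ is
\[
\sum_{d\ge0}\frac1{\rho^dd!}\Bigl\|\int h^{\otimes d}\,(\lambda-T_\theta\lambda)(\dd h)\Bigr\|^2\le4\lambda(\mathcal H)^2\sum_{d\ge K/s_\ast}\frac{(\delta K)^d}{d!}\le4\lambda(\mathcal H)^2\sum_{d\ge K/s_\ast}2^{-d}.\qedhere
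\]
\end{proof}

This bound is useful only for records of length $O(K)$. To reach exponentially long times we cut the record into independent pieces by the splitting technique of \citet{Nummelin78}. The splitting has to respect the symmetry.

Let $\PP^x$ refer to the initial state $x$. Let $\mathsf P(x;\dd x',\dd y)$ be the joint law under $\PP^x$ of $w_2$ and of the observation increments $y=(y_1,y_2)$ on $[0,1]$ and $[1,2]$. Let $\varphi$ be the pure noise law on a unit interval, and let $\pi$ be the law of $w_1$ under $\PP^0$. By (\ref{eq:energy_a}) and Jensen's inequality,
\begin{equation}\label{eq:drift}
\E^x\|w_2\|^2\le e^{-2\nu}\|x\|^2+C_0 .
\end{equation}
We fix a ball $\mathcal C=\{\|x\|\le R_1\}$ with $R_1^2\ge2C_0/(1-e^{-2\nu})$ and $\pi(\mathcal C)\ge3/4$ for all $K$.

\begin{lemma}\label{lem:minorisation}
There is a measure $\varsigma(\dd x',\dd y)=\varsigma_y(\dd x')\,\varphi^{\otimes2}(\dd y)$ of mass at least $c$ such that $\mathsf P(x;\cdot)\ge\varsigma$ for all $x\in\mathcal C$. Each $\varsigma_y$ is $\Gamma$-invariant and carried by $\mathcal C$, and $\varsigma_{T_\theta y}=\varsigma_y$ for all $\theta$.
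\end{lemma}

\begin{proof}
\emph{Step 1: the state.} We claim that there is $\delta>0$ such that, for all $x\in\mathcal C$ and all Borel sets $E$,
\begin{equation}\label{eq:uac}
\PP^x(w_1\in E)\le2\delta\quad\Longrightarrow\quad\pi(E)\le1/16 .
\end{equation}
Let $r=\sigma-1$ and let $w$ start from zero. The process $z_t=\int_0^te^{\nu(t-s)\Delta}\dd W_s$ is continuous in $H^r$ \citep{DZ14}, and $\|f\|_{r-1}\le R$. Apply Lemma \ref{lem:smoothing}(ii) to $w-z$, with $\bar w=z$, $\vartheta=1$ and $F=B(z,z)+f$. It shows that $\sup_{t\le1}\|w_t\|_r$ is bounded in probability, uniformly in $K$.

Next let $v$ solve (\ref{eq:aux}) with $\bar w=w$, $F=0$, $v_0=x$ and $\vartheta_t=\min\{1,2-2t\}$. Then $w+\vartheta v$ solves (\ref{eq:model}) from $x$ with the additional adapted drift $\dot\vartheta v$, and it equals $w_1$ at time one. By the same lemma, there is a constant $A$ such that
\[
\int_0^1\|Q^{-1/2}\dot\vartheta v\|^2\dd t\le C\int_{1/2}^1\|v\|_{r+1}^2\dd t<A
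\]
with probability at least $31/32$. We switch off the additional drift when the integral on the left reaches $A$. Girsanov's theorem and the Cauchy--Schwarz inequality then give
\[
\pi(E)\le1/32+e^{A/2}\,\PP^x(w_1\in E)^{1/2},
\]
which proves (\ref{eq:uac}).

\emph{Step 2: the observations.} Let $m$ be as in (\ref{eq:m}) with $\tau=1$. The path $P_S(w-W)$ has $C^1$ norm at most $Cm^2$ on $[0,1]$. Given $W$, the observation $y$ on $[0,1]$ therefore has a $\varphi$-density that is at least
\[
\exp\Bigl(-Cm^2\bigl(1+\sup_t\|y_t\|\bigr)-C\,\Xi(W,y)\Bigr),\qquad\Xi(W,y)=\sum_{s\in S}\Bigl|\int_0^1W_t(s)\,\dd y_t(-s)\Bigr| .
\]
We define $\Xi$ everywhere as an upper limit along dyadic Riemann sums. It is finite almost surely, does not depend on $x$, and satisfies $\Xi(W,T_\theta y)=\Xi(W,y)$.

Choose $A'$ so large that $\PP^x(m>A')\le\delta/2$ for $x\in\mathcal C$, and that the translation-invariant set
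\[
\mathcal G=\Bigl\{y:\ \sup_t\|y_t\|\le A',\ \PP\bigl(\Xi(W,y)>A'\bigr)\le\delta/2\Bigr\}
\]
satisfies $\varphi(\mathcal G)\ge1/2$. For $x\in\mathcal C$ and $y\in\mathcal G$, the measure
\[
\PP^x\bigl(w_1\in\cdot\,,\ m\le A',\ \Xi(W,y)\le A'\bigr)
\]
has mass at least $1-\delta$. Let $p_y(x,\cdot)$ be the density of its absolutely continuous part with respect to $\pi$. We construct it along a fixed refining sequence of partitions, so that it is jointly measurable and $p_{T_\theta y}=p_y$. The joint law of the state and the observation after one time unit dominates $c\,1_{\mathcal G}(y)\,p_y(x,x')\,\pi(\dd x')\varphi(\dd y)$.

Remove from the set $\{p_y(x,\cdot)<\delta\}$ a $\pi$-null set that carries the singular part. The rest has probability at most $2\delta$ under $\PP^x(w_1\in\cdot)$. By (\ref{eq:uac}),
\begin{equation}\label{eq:density}
\pi\{x':p_y(x,x')<\delta\}\le1/16 .
\end{equation}

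\emph{Step 3: a common component.} For $y\in\mathcal G$ put
\[
\mathcal D_y=\Bigl\{x''\in\mathcal C:\ \pi\{x'\in\mathcal C:p_y(x',x'')<\delta\}\le1/4\Bigr\}.
\]
By (\ref{eq:density}), Fubini's theorem and Markov's inequality, $\pi(\mathcal D_y)\ge3/4-1/4$. For $x\in\mathcal C$, $y_1,y_2\in\mathcal G$ and $x''\in\mathcal D_{y_2}$ we have
\[
\int_{\mathcal C}p_{y_1}(x,x')\,p_{y_2}(x',x'')\,\pi(\dd x')\ge\delta^2\Bigl(\frac34-\frac14-\frac1{16}\Bigr).
\]
Thus $c\,1_{\mathcal G\times\mathcal G}(y)\,\pi(\cdot\cap\mathcal D_{y_2})$ has all the properties required of $\varsigma_y$, except for $\Gamma$-invariance. We replace it by its average over $\Gamma$. This preserves the minorisation, because $\mathsf P$ commutes with $\Gamma$ and both $\mathcal C$ and $\varphi$ are invariant.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $w_0=0$ and $q_k\asymp|k|^{-2\sigma}$ with $\sigma\ge2$. For every finite $S$ and all $\nu,\rho,\beta,R>0$ there is $c>0$ such that
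\[
\liminf_{t\to\infty}\ \inf_{\widehat f_t}\ \sup_{\|f\|_\beta\le R}\PP_f^t\Bigl(\|\widehat f_t-f\|\ge c\,(\log t)^{-\max\{\beta,\sigma-2\}}\Bigr)\ge\frac12,
\]
where the infimum runs over all estimators based on $Y_{[0,t]}$.
\end{theorem}

\begin{proof}
Let $\epsilon\ge c$ be the mass of $\varsigma$, and put $\mathsf R=\mathsf P-1_{\mathcal C}\otimes\varsigma\ge0$. We generate the process in steps of length two. Whenever the current state lies in $\mathcal C$, toss a coin with success probability $\epsilon$. After a success, draw the next state and observation from $\varsigma/\epsilon$. In all other cases draw them from the normalised kernel $\mathsf R$.

Cutting the record just before each successful step produces independent cycles. On the event that a cycle contains $j$ unsuccessful steps, the law of its observations is the composition $\varsigma\mathsf R^j1_{\mathcal C}$, with all states integrated out. For the initial cycle it is $\epsilon\,\delta_0\mathsf R^j1_{\mathcal C}$.

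Let $\mathcal V(x)=1+\epsilon\|x\|^2/(2C_0)$. Then $\mathsf R\mathcal V\le\mathsf P\mathcal V-\epsilon1_{\mathcal C}$, and so (\ref{eq:drift}) and the choice of $R_1$ give $\mathsf R\mathcal V\le(1-c)\mathcal V$. Hence a cycle has more than $j_0$ unsuccessful steps with probability at most $Ce^{-cj_0}$.

For $j\le j_0$, expand $\mathsf R^j$ into $2^j$ signed products of $\mathsf P$ and $1_{\mathcal C}\otimes\varsigma$. Fix one product, and let $y'$ collect the observations made in its $\varsigma$-steps. Given $y'$, and relative to the pure noise law of $y'$, the remaining observations follow a mixture $\mathsf N_{\lambda_{y'}}$. Here $\lambda_{y'}$ is the unnormalised law of $P_Sw$ during the $\mathsf P$-steps. By Lemma \ref{lem:minorisation}, $\lambda_{y'}$ is $\Gamma$-invariant and $\lambda_{T_\theta y'}=\lambda_{y'}$. Every run of $\mathsf P$-steps starts in $\mathcal C$. So, by (\ref{eq:energy_b}), the exponential moment in Lemma \ref{lem:mixture}, integrated over $y'$, is at most $e^{C(j+1)}$.

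It follows that the law of a cycle and its image under $T_{\pi/K}$ differ in total variation by at most
\[
Ce^{-cj_0}+Ce^{Cj_0-cK}.
\]
This is at most $Ce^{-c'K}$ when $j_0$ is a small multiple of $K$. The first $\lceil t\rceil+1$ cycles cover $[0,t]$, so (\ref{eq:equivariance}) yields
\[
\|\PP_f^t-\PP_{-f}^t\|_{\rm TV}\le C(t+2)e^{-c'K}.
\]
For $K=\lceil(2/c')\log t\rceil$ the right-hand side tends to zero. Both $f$ and $-f$ belong to the ball $\{\|\cdot\|_\beta\le R\}$, and their distance is $\sqrt2RK^{-\bar\beta}$. The theorem follows from the usual reduction to a test between two points.
\end{proof}

\begin{remark}
Suppose that $S$ generates $\Z^2$, $\sigma\ge2$ and $(\beta+3)/2<\sigma\le\beta+2$. Then Lemma \ref{lem:estimator} and Theorem \ref{thm:lower} place the minimax rate between $(\log t)^{-\beta}$ and $(\log\log t/\log t)^{\beta/2}$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

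For the linear heat equation, the time-dependent and the stationary drift estimation problems behave alike. For the two-dimensional Navier--Stokes equations with known homogeneous model error on all modes, they do not. The fluctuations of four modes identify the whole drift, the viscosity and a sub-Gaussian initial law. Under Assumption \ref{ass} and the two prior conditions, the exact filter learns the drift from one record at a logarithmic rate, and no method achieves a polynomial rate uniformly over a Sobolev ball.

The number of observed modes does not depend on the viscosity, but our constants do, and we have not tracked this dependence. The exact power of the logarithm remains open. Our statistics use correlations of order about $|k|$ to reach the mode $k$. It would be interesting to know how much of this information is retained by filters that make a Gaussian approximation, such as the ensemble Kalman--Bucy filter.

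\appendix
\section{A priori estimates}

The estimates below are of a standard type; see \citet{HM06} and \citet{KS12}. We record the versions used above. As usual, the computations are justified by Galerkin approximation. Let $(\cdot,\cdot)_r$ be the Hermitian inner product of $H^r$. For real $w$,
\begin{equation}\label{eq:B0}
(B(w,w),w)_0=(B(w,w),w)_{-1}=0 .
\end{equation}
We have $2B(v,w)=-\operatorname{curl}\operatorname{div}(u[v]\otimes u[w]+u[w]\otimes u[v])$. Ladyzhenskaya's inequality therefore gives
\begin{equation}\label{eq:B1}
\|B(v,w)\|_{-2}\le C\bigl(\|v\|_{-1}\|v\|\,\|w\|_{-1}\|w\|\bigr)^{1/2}.
\end{equation}
For real $w$ and complex $v$, transport by $u[w]$ is skew-adjoint, so $|\operatorname{Re}(B(w,v),v)_{-1}|$ is at most $C\int|\nabla u[w]|\,|u[v]|^2\dd x$. Estimating $\nabla u[w]$ in $L^2$ or in $L^4$, and using the Gagliardo--Nirenberg inequality for $u[v]$, we obtain
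\begin{equation}\label{eq:B2}
|\operatorname{Re}(B(w,v),v)_{-1}|\le C\min\bigl\{\|w\|\,\|v\|_{-1}\|v\|,\ \|w\|_1\|v\|_{-1}^{3/2}\|v\|^{1/2}\bigr\}.
\end{equation}
Finally, $u[v]\cdot\nabla w=\operatorname{div}(w\,u[v])$. The fractional Leibniz rule and Sobolev embedding give, for $r\ge0$,
\begin{equation}\label{eq:B3}
\|B(v,w)\|_{r-1}\le C\bigl(\|v\|_{1/2}\|w\|_r+\|v\|_r\|w\|_{1/2}\bigr).
\end{equation}

\begin{lemma}\label{lem:energy}
Let $\eta_0=\nu/(8\max_kq_k)$ and $0<\eta\le\eta_0$. Let $w$ solve (\ref{eq:model}) from $x\in H$, with a drift that may depend on time and has norm at most $R$. Then, with $C=C(\nu,Q,R)$,
\begin{align}
\E\exp\bigl(\eta\|w_t\|^2\bigr)&\le C\exp\bigl(\eta e^{-\nu t}\|x\|^2\bigr),\label{eq:energy_a}\\
\E\exp\Bigl(\eta\sup_{s\le t}\Bigl[\|w_s\|^2+\nu\int_0^s\|w_r\|_1^2\,\dd r\Bigr]\Bigr)&\le2\exp\bigl(Ct+\eta\|x\|^2\bigr).\label{eq:energy_b}
\end{align}
\end{lemma}

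\begin{proof}
The martingale $\mathcal M=2\int\langle w,\dd W\rangle$ satisfies $\eta_0\,\dd[\mathcal M]\le\frac\nu2\|w\|^2\dd t$. It\^o's formula and (\ref{eq:B0}) give
\[
\dd\|w\|^2+\nu\|w\|_1^2\,\dd t\le C\,\dd t+\dd\mathcal M-\eta_0\,\dd[\mathcal M].
\]
For any continuous local martingale started at zero, $\sup(\mathcal M-\eta_0[\mathcal M])$ exceeds $u$ with probability at most $e^{-2\eta_0u}$. This proves (\ref{eq:energy_b}). For (\ref{eq:energy_a}), multiply by $e^{-\nu(t-s)}$ and apply the same bound to $\int e^{-\nu(t-s)}\dd\mathcal M_s$.
\end{proof}

\begin{lemma}\label{lem:smoothing}
{\rm(i)} Let $r>0$, $\sum_k|k|^{2r}q_k<\infty$ and $\|f\|_{r-1}\le R$. Under (\ref{eq:class}), $\E\|w_t\|_r^2\le C$ for $1\le t\le2$.

{\rm(ii)} Let $r\ge1$, and consider on $[0,1]$ the real equation
\begin{equation}\label{eq:aux}
\dot v=\nu\Delta v+2B(\bar w,v)+\vartheta_tB(v,v)+F,\qquad|\vartheta_t|\le1 .
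\end{equation}
Then $\int_{1/2}^1\|v\|_{r+1}^2\dd t$ is bounded in terms of $\nu$, $r$ and upper bounds for $\|v_0\|$, $\sup_t\|\bar w_t\|_r$ and $\sup_t\|F_t\|_{r-1}$. If $v_0=0$, the same is true of $\sup_t\|v_t\|_r$.
\end{lemma}

\begin{proof}
By interpolation, $\|v\|_{1/2}\|v\|_r\le\|v\|^{2-\theta}\|v\|_{r+1}^\theta$ with $\theta=(r+1/2)/(r+1)<1$. Hence (\ref{eq:B3}) and Young's inequality give, for some $p=p(r)$,
\[
|(B(v,v),v)_r|\le\frac\nu8\|v\|_{r+1}^2+C(1+\|v\|)^p .
\]
Interpolation also gives
\begin{equation}\label{eq:weight}
(r+1)t^r\|v\|_r^2\le\frac\nu2t^{r+1}\|v\|_{r+1}^2+C\|v\|^2 .
\end{equation}
In case (i), It\^o's formula and Lemma \ref{lem:energy} lead to
\[
\frac{\dd}{\dd t}\E\|w\|_r^2+\nu\,\E\|w\|_{r+1}^2\le C .
\]
We multiply by $t^{r+1}$, use (\ref{eq:weight}) and integrate.

In case (ii), we first bound $\sup_t\|v_t\|$ by (\ref{eq:B0}), by (\ref{eq:B3}) with index zero, and by Gronwall's inequality. Since $|(B(\bar w,v),v)_r|\le C\|\bar w\|_r\|v\|_r\|v\|_{r+1}$, interpolation then gives $\frac{\dd}{\dd t}\|v\|_r^2+\nu\|v\|_{r+1}^2\le C$. We integrate this directly if $v_0=0$, and with the weight $t^{r+1}$ in general.
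\end{proof}

\end{document}
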